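# Short Proofs of the Old 2-Opt Bounds for the TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chandra, Karloff and Tovey showed that, for a fixed norm on $\mathbb{R}^m$, a 2-optimal tour on $n$ points is within a factor $O(\log n)$ of optimal, and has length $O(n^{1-1/m})$ if the points lie in the unit hypercube. We derive both bounds, with explicit constants, from one short counting lemma. We also give brief proofs of their upper bounds for metric spaces and for uniformly random instances. Finally, combining the lemma with a theorem of Jones and Okikiolu improves the ratio to $O(\log n/\log\log n)$ for every fixed dimension and norm.

## 1 Introduction

The 2-opt algorithm for the traveling salesman problem repeatedly exchanges two edges of a tour for two others of smaller total length. A tour that admits no such exchange is *2-optimal*. Chandra, Karloff and Tovey [4] proved the basic guarantees for this algorithm. Their central result, which we take as the main theorem, is a pair of bounds on 2-optimal tours in normed spaces (Theorems 4.2 and 5.7 of [4]). This paper gives a simpler proof of it. We do not treat their lower-bound constructions.

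**Quality: how long can a 2-optimal tour be?** The two bounds are proved separately in [4]. The logarithmic bound uses an auxiliary Euclidean structure, a trigonometric lemma with two cases, a cover by cones, and an iterated charging argument. The hypercube bound surrounds each long edge with two cylinders, separates cylinders of similar direction by a rotation argument, and then reworks the proof for general norms.

Smid [12] later obtained the logarithmic bound in all metrics of bounded doubling dimension, through a general weight theorem for graphs with the "weak gap property." Brodowsky and Hougardy [1] found the exact order $\log n/\log\log n$ in the Euclidean plane, and with Zhong [2] for planar $L_p$ norms, $1\le p<\infty$. We know of no later proof of the hypercube bound.

We prove the main theorem in the following form. For every norm on $\mathbb{R}^m$ and every 2-optimal tour on $n\ge3$ points:

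- The tour is at most $3^{m+1}(1+\ln n)$ times as long as an optimal tour (Theorem 4.2).
- If the points lie in the unit hypercube, whose diameter in the norm is $\Delta$, the tour has length less than $24\Delta n^{1-1/m}$ (Theorem 5.1).

The idea is to put marks along each edge at spacing $r$. A set of diameter $r/2$ can hold at most $3^m$ marks. Applying this to pieces of an optimal tour gives the first bound, and applying it to the cells of a single grid gives the second. The whole proof consists of Section 2, Lemma 4.1 and one paragraph for each bound. It stays in the given norm, uses no angles, cones, cylinders or charging, and quotes no outside result.

The same counting yields more:

- In any metric space the ratio is at most $4\sqrt n$, as in [4] (Theorem 3.1). Hougardy, Zaiser and Zhong [6] obtain the sharp value $\sqrt{n/2}$ by an area argument. Our proof needs only the pigeonhole principle, but does not reach their constant.
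- For Euclidean distances the ratio is at most $18(1+\ln n)$ in every dimension (Corollary 4.3).
- For fixed dimension and norm, and independent uniform points in the hypercube, the worst ratio is $O(1)$ in expectation and with high probability, as in [4] (Theorem 6.1).
- For fixed dimension and norm, the ratio is $O(\log n/\log\log n)$ (Theorem 8.2). We have not found this in the literature for $m\ge3$. It is the only bound here whose proof quotes an outside theorem, and nothing else depends on it.

Several ingredients have precedents. That 2-optimality passes to subsegments of edges appears in [4, Lemma 5.3] and [1, Lemma 7]; we rederive it in one line. Separation of edges of similar direction is the "gap" idea of [3] and [4, Lemma 4.1]. Estimating the $j$th longest edge is the method of [4, Section 3]. Zhong [13] groups vertices by intervals of an optimal tour and, for graph metrics, cuts edges into pieces of equal length. What we add is the observation that, once edges are cut into equal pieces, the triangle inequality alone gives a density bound strong enough for both halves of the main theorem.

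**Speed: how many exchanges are made on random points?** Building on Kern [8], the authors of [4] bounded the expected number by $O(n^{10}\log n)$ in the Euclidean unit square and by $O(n^6\log n)$ in the $L_1$ hypercube of fixed dimension. Englert, Röglin and Vöcking [5] improved these bounds to $O(n^{13/3}\log n)$ and $O(n^4)$. Manthey and van Rhijn [9] gave a simpler Euclidean analysis for Gaussian perturbations. Section 7 has a short proof of $O(n^7\log^2 n)$ and $O(n^6\log n)$, which recovers the bounds of [4] but not those of [5].

## 2 Preliminaries

Throughout, $V$ is a set of $n\ge3$ points in a metric space with distance $d$, and $OPT$ is the length of a shortest tour of $V$. We fix a 2-optimal tour $T$ of length $wt(T)$. Since a $k$-optimal tour is 2-optimal, our bounds on $wt(T)$ also apply to $k$-opt for all $k\ge2$.

Orient $T$ and call its directed edges *arcs*. The arc $(a,b)$ has *tail* $a$ and *head* $b$. Let $\ell_1\ge\dots\ge\ell_n$ be the lengths of the arcs.

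Any two distinct arcs $(a,b)$ and $(a',b')$ satisfy
$$d(a,b)+d(a',b')\le d(a,a')+d(b,b'). \tag{1}$$
If the arcs are consecutive, the two sides are equal. Otherwise, exchanging them for $\{a,a'\}$ and $\{b,b'\}$ gives a tour, which cannot be shorter than $T$.

**Fact 2.1.** *For every integer $k\ge1$, the set $V$ can be split into at most $k$ classes, each of diameter less than $OPT/k$. In particular, $\ell_1<OPT$.*

**Proof.** Label each point by the distance traveled to reach it along an optimal tour from a fixed starting point. Split the range $[0,OPT)$ of the labels into $k$ equal half-open intervals. The distance between two points is at most the difference of their labels. ∎

## 3 The Performance Ratio in Metric Spaces

We first show the counting in its plainest setting.

**Theorem 3.1.** *In any metric space, $wt(T)\le4\sqrt n\cdot OPT$.*

**Proof.** Fix $j$ and apply Fact 2.1 with $k=\lceil OPT/\ell_j\rceil\le 2\,OPT/\ell_j$. The classes have diameter less than $\ell_j$. By (1), no two of the $j$ longest arcs can have both their tails in a common class and their heads in a common class. Hence $j\le k^2$, so $\ell_j\le 2\,OPT/\sqrt j$. Now sum over $j$, using $\sum_{j\le n}j^{-1/2}\le2\sqrt n$. ∎

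## 4 The Performance Ratio in Normed Spaces

From here on, $V\subset\mathbb{R}^m$ and $d(x,y)=\|x-y\|$ for an arbitrary norm. Lengths, diameters and balls all refer to this norm.

### 4.1 Counting Marks

Let $r>0$. An arc $(a,b)$ of length $\ell$ has *direction* $u=(b-a)/\ell$. Its *$r$-marks* are the $\lfloor \ell/r\rfloor$ points
$$a+iru,\qquad i=0,1,\dots,\lfloor \ell/r\rfloor-1.$$
If $x$ is one of these marks, then $x+ru$ still lies on the arc. The tail is a mark whenever $\ell\ge r$. Marks of different arcs are counted separately, even if they coincide.

**Lemma 4.1.** *A set of diameter at most $r/2$ contains at most $3^m$ $r$-marks.*

**Proof.** Let $x,x'$ be two marks in the set. Marks of the same arc are at least $r$ apart, so these belong to distinct arcs $(a,b)$ and $(a',b')$, say of lengths $\ell,\ell'$ and directions $u,u'$. Put $y=x+ru$ and $y'=x'+ru'$.

Bound the right side of (1) by the lengths of the paths $a,x,x',a'$ and $b,y,y',b'$. The parts of these paths along the two arcs have total lengths $\ell-r$ and $\ell'-r$, so
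$$\ell+\ell'\le(\ell-r)+(\ell'-r)+\|x-x'\|+\|y-y'\|.$$
Since $\|y-y'\|\le\|x-x'\|+r\|u-u'\|$, we get
$$\|u-u'\|\ \ge\ 2-\frac{2\|x-x'\|}{r}\ \ge\ 1. \tag{2}$$
Thus the open balls of radius $1/2$ about the directions of the marks in the set are disjoint. They all lie in the ball of radius $3/2$ about the origin, so by volume there are at most $3^m$ of them. ∎

### 4.2 The Logarithmic Bound

**Theorem 4.2.** *For any norm on $\mathbb{R}^m$, $\ wt(T)\le 3^{m+1}(1+\ln n)\cdot OPT$.*

**Proof.** Fix $j$ and let $r=\ell_j$. Apply Fact 2.1 with $k=\lceil 2\,OPT/r\rceil\le3\,OPT/r$, so that the classes have diameter less than $r/2$. The tails of the $j$ longest arcs are $r$-marks, and Lemma 4.1 gives $j\le3^mk$. Hence $\ell_j\le3^{m+1}OPT/j$. Now sum over $j$. ∎

**Corollary 4.3.** *For the Euclidean norm in any dimension, $wt(T)\le18(1+\ln n)\cdot OPT$.*

**Proof.** Any three Euclidean unit vectors satisfy
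$$\sum_{i<j}\|u_i-u_j\|^2=9-\|u_1+u_2+u_3\|^2\le9,$$
so two of them are within distance $\sqrt3<7/4$. By the first inequality in (2), a set of diameter at most $r/8$ therefore contains at most two $r$-marks. Repeating the last proof with $k=\lceil8\,OPT/r\rceil\le9\,OPT/r$ gives $j\le 2k$, and so $\ell_j\le18\,OPT/j$. ∎

## 5 Tour Length in the Unit Hypercube

Let $\Delta$ be the diameter of $[0,1]^m$ in the given norm.

**Theorem 5.1.** *For any norm on $\mathbb{R}^m$, if $V\subset[0,1]^m$ then $wt(T)<24\Delta n^{1-1/m}$.*

**Proof.** If $n<3^m$, then $wt(T)\le\Delta n<3\Delta n^{1-1/m}$. Otherwise let $k=\lfloor n^{1/m}/3\rfloor\ge n^{1/m}/6$ and $r=2\Delta/k$. Cut the hypercube into $k^m$ equal subcubes, each of diameter $r/2$. By Lemma 4.1 there are at most $(3k)^m\le n$ $r$-marks in all. An arc of length $\ell$ has more than $\ell/r-1$ of them, so $wt(T)/r-n<n$. Therefore
$$wt(T)<2rn=4\Delta n/k\le24\Delta n^{1-1/m}. \qquad ∎$$

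This completes the proof of the main theorem. In the Euclidean unit square the bound is below $34\sqrt n$, so it also implies the explicit estimate $8\sqrt{26n}+234$, which has a separate proof in [4, Corollary 5.5].

## 6 The Expected Performance Ratio

It now takes only a standard first-moment bound on $OPT$ to handle random points.

**Theorem 6.1.** *Fix $m$ and a norm on $\mathbb{R}^m$. Let $V$ consist of $n\ge3$ independent uniform points of $[0,1]^m$, and let $T$ be a longest 2-optimal tour. There is a constant $c$, independent of $n$, such that*
$$P[wt(T)>c\cdot OPT]\le e^{-n}\qquad\text{and}\qquad E[wt(T)/OPT]\le c+1.$$

**Proof.** Put $A=\int_{\mathbb{R}^m}e^{-\|z\|}\,dz$ and $\lambda=(e^3An)^{1/m}$. Let $L$ be the length of the path through the points in a fixed order. Integrating out one point at a time gives $E[e^{-\lambda L}]\le(A/\lambda^m)^{n-1}$. At most $n^{n-1}$ orders begin at the first point, so Markov's inequality yields
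$$P\Big[OPT\le\frac{n-1}{\lambda}\Big]\le\Big(\frac{neA}{\lambda^m}\Big)^{n-1}=e^{-2(n-1)}\le e^{-n}.$$
Outside this event, Theorem 5.1 bounds the ratio by $c=36\Delta(e^3A)^{1/m}$. The ratio never exceeds $n$, so its expectation is at most $c+ne^{-n}$. ∎

## 7 The Expected Number of Iterations

This section is independent of the preceding ones. An exchange on four points $X,Q,R,S$ shortens the tour by
$$G=d(X,Q)+d(R,S)-d(X,R)-d(Q,S).$$
As in [4, 5, 8], we show that small positive gains are unlikely. The estimates in the next lemma are known from [5], and the $L_1$ argument is theirs. In the Euclidean case we vary the less degenerate of two points, a device also used in [9].

**Lemma 7.1.** *Let $X,Q,R,S$ be independent uniform points of $[0,1]^m$, and let $0<\epsilon\le1/2$. Then $P[0<G\le\epsilon]$ is $O(\epsilon\log(1/\epsilon))$ for the Euclidean norm with $m=2$, and is at most $16^m\epsilon$ for the $L_1$ norm.*

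**Proof.** Under $L_1$, the value of $G$ always agrees with one of $2^{4m}$ fixed linear forms in the coordinates, all with integer coefficients. The zero form never lies in $(0,\epsilon]$. Any other form does so with probability at most $\epsilon$, as we see by fixing all coordinates except one whose coefficient is nonzero.

In the Euclidean case, condition on $Q$ and $R$, and choose orthonormal axes with $Q=(0,0)$ and $R=(\delta,0)$, where $\delta>0$. Then $G=f(X)-f(S)$ for $f(\cdot)=d(\cdot,Q)-d(\cdot,R)$. At a point $(x,y)$ of the square with $y\ne0$,
$$\frac{\partial f}{\partial x}=\int_0^\delta\frac{y^2\,ds}{((x-s)^2+y^2)^{3/2}}\ \ge\ \frac{\delta y^2}{3},$$
because $(s,0)$ also lies in the square, whose diameter is $\sqrt2$.

The event $|G|\le\epsilon$ is symmetric in $X$ and $S$. At the cost of a factor 2, we may therefore require that $S=(x,y)$ be at least as far from the line $QR$ as $X$ is. Given $y$, this confines $X$ to a region of area at most $3|y|$. Given $y$ and $X$, the event confines $x$ to an interval of length at most $\min\{\sqrt2,\,6\epsilon/(\delta y^2)\}$. Splitting the resulting integral at $y=\sqrt\epsilon$, we find
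$$P\big[\,|G|\le\epsilon\ \big|\ Q,R\,\big]\le4\int_0^{\sqrt2}3y\min\Big\{\sqrt2,\frac{6\epsilon}{\delta y^2}\Big\}\,dy\le6\sqrt2\,\epsilon+\frac{36\epsilon}{\delta}\ln\frac2\epsilon .$$
Finally, $E[1/\delta]\le\int_0^{\sqrt2}2\pi\,d\rho<\infty$ by polar coordinates. ∎

**Theorem 7.2.** *For $n$ independent uniform points, let $Z$ be the largest number of successive improving exchanges, over all initial tours. Then $E[Z]$ is $O(n^7\log^2n)$ in the Euclidean unit square, and $O(n^6\log n)$ in the $L_1$ unit hypercube of fixed dimension.*

**Proof.** Every tour has length at most $\Delta n$. So if $Z\ge t$, one of fewer than $n^4$ quadruples of distinct points has $0<G\le\Delta n/t$. For $t\ge2\Delta n$, Lemma 7.1 bounds $P[Z\ge t]$ by $O(n^5(\log t)/t)$ in the first case and by $O(n^5/t)$ in the second. No tour is repeated, so $E[Z]=\sum_{t=1}^{n!}P[Z\ge t]$. This is $O(n^5\log^2 (n!))$ and $O(n^5\log (n!))$, respectively. ∎

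## 8 A Sharper Ratio in Fixed Dimension

Lemma 4.1 also leads beyond the bounds of [4], with the help of one outside result.

A *dyadic cube* is a set $Q=2^i(z+[0,1]^m)$ with $i\in\mathbb{Z}$ and $z\in\mathbb{Z}^m$. Write $s(Q)=2^i$ for its side, and $3Q$ for the concentric cube with three times the side. Given a closed polygon $\Gamma$, let $\beta(Q)$ be the infimum of the numbers $t>0$ such that $\Gamma\cap3Q$ lies within distance $t\,s(Q)$ of some line.

**Fact 8.1** (Jones [7], Okikiolu [10]; see also [11, Section 1.2]). *There is a constant $C$, depending only on $m$ and the norm, such that every closed polygon $\Gamma\subset\mathbb{R}^m$ satisfies*
$$\sum_{Q\text{ dyadic}}\beta(Q)^2s(Q)\le C\cdot\mathrm{length}(\Gamma).$$

The sources state this for the Euclidean norm. Passing to another norm changes each side by at most a constant factor.

**Theorem 8.2.** *For fixed $m$ and a fixed norm on $\mathbb{R}^m$, $\ wt(T)=O(\log n/\log\log n)\cdot OPT$.*

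As in [1], we set aside an exceptional family of arcs and group the rest into wide ranges of length.

**Proof.** Rescale the norm so that $\|z\|\ge\|z\|_\infty$ for all $z$, and then rescale $V$ so that $OPT=1$. Let $\Gamma$ be an optimal tour, viewed as a polygon, and let $\epsilon=(\ln n)^{-1/3}$.

To each arc $(a,b)$, of length $\ell$, assign a dyadic cube $Q\ni a$ with $3\ell\le s(Q)<6\ell$. The closed ball $B(a,3\ell)$ then lies in $3Q$. Call the arc *flat* if $\beta(Q)<\epsilon$.

*The arcs that are not flat have total length $O(\epsilon^{-2})$.* The tails of the arcs assigned to $Q$ are $(s(Q)/6)$-marks, and $Q$ is covered by $O(1)$ sets of diameter $s(Q)/12$. By Lemma 4.1 there are $O(1)$ such arcs, of total length $O(s(Q))$. By Fact 8.1, the sides of the cubes with $\beta(Q)\ge\epsilon$ sum to $O(\epsilon^{-2})$.

*For each $r>0$, the flat arcs with lengths in $(r,r/\epsilon]$ have total length $O(1)$.* Scan this group from longest to shortest. Select an arc if its ball $B(a,\ell)$ is disjoint from the balls of all arcs already selected. Since $\Gamma$ passes through $a$ and $b$, it has length at least $\ell$ inside $B(a,\ell)$. So the selected arcs have total length at most 1. Moreover, every arc of the group lies in $B(a,3\ell)$ for some selected arc.

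Fix a selected arc. By flatness, $\Gamma\cap B(a,3\ell)$ lies within distance $6\epsilon\ell\le6r$ of a line. By convexity, so does every arc contained in $B(a,3\ell)$. As $\ell>r$, the part of this ball within $6r$ of the line is covered by $O(\ell/r)$ sets of diameter $r/2$. By Lemma 4.1 it holds $O(\ell/r)$ $r$-marks. An arc longer than $r$ has length at most $2r$ times its number of marks, so the arcs of the group contained in $B(a,3\ell)$ have total length $O(\ell)$. Summing over the selected arcs proves the claim.

The interval $(1/n,1]$ is covered by $\lceil\ln n/\ln(1/\epsilon)\rceil$ ranges $(r,r/\epsilon]$, and the arcs of length at most $1/n$ contribute at most 1. Hence
$$wt(T)=O\Big(\epsilon^{-2}+\frac{\ln n}{\ln(1/\epsilon)}\Big)=O\Big(\frac{\log n}{\log\log n}\Big). \qquad ∎$$

For the Euclidean norm and every $m\ge2$, the planar examples of [4, Theorem 4.3] show that this order cannot be improved.

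## 9 Open Problems

- For Euclidean distances, does Theorem 8.2 hold with a constant independent of the dimension, as Corollary 4.3 does?
- For general norms, what is the best dependence on $m$ in Theorem 4.2?
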